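# Error bounds without monotonicity: an exponential lower bound for well-conditioned variational inequalities in finite precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rate analysis for variational inequalities combines an error bound with a descent property of the algorithm. We ask whether an error bound by itself allows some algorithm to converge at a reasonable rate. We show that it does not, already for systems of equations. Let $n$ be large and $K=\lfloor n^c\rfloor$, where $c>0$ is an absolute constant. Consider any deterministic or randomized method whose query points have $K$ binary digits before and after the point. It needs more than $2^K$ queries to halve the residual of $F(x)=0$ for some homeomorphism $F$ of $\mathbb R^n$ such that both $F$ and $F^{-1}$ are $n$-Lipschitz. This holds even if values and derivatives are returned exactly. For deterministic methods, the bound extends to arbitrary real query points in a cube of side $2^{K+1}$, provided Lipschitz continuity is relaxed to Hölder continuity with exponent $1-1/K$. Finally, in the Lipschitz case with constant Jacobian determinant, a randomized method converges linearly with polynomial constants, while deterministic finite-precision methods still need exponentially many queries.

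**Key words.** Variational inequality, error bound, strong regularity, rate of convergence, oracle complexity

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality problem asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. Write $S$ for its solution set and $R(x)=\|x-P_C[x-F(x)]\|$ for the natural residual.

The rate analysis developed in [17,22,16] and unified by Solodov [21] has two ingredients. One is an error bound,

$$\operatorname{dist}(x,S)\le \tau R(x)^{1/\beta}.\tag{1}$$

The other is a descent property of the iterates, such as

$$\operatorname{dist}(x^k,S)^2-\operatorname{dist}(x^{k+1},S)^2\ \ge\ c_1\min\{R(x^k),R(x^{k+1})\}^{\alpha}.\tag{2}$$

Together they give a linear or sublinear rate. The two ingredients have different scopes. Error bounds do not need monotonicity: for example, they hold locally for all solvable affine problems on polyhedra [21, Section 3]. Descent properties have been derived from additional structure, such as generalized monotonicity, a potential, or smoothness. The purpose of this paper is to decide whether the additional structure is needed by every algorithm, or only by the known ones.

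We examine the question under a very favorable error bound. Take $C=\mathbb R^n$, so that $R(x)=\|F(x)\|$. Let $\mathcal F_n$ be the class of homeomorphisms $F$ of $\mathbb R^n$ with $\|F(0)\|=1$ and

$$n^{-1}\|x-y\|\le\|F(x)-F(y)\|\le n\|x-y\|\qquad\forall\,x,y\in\mathbb R^n.\tag{3}$$

For every right-hand side, the equation then has exactly one solution, and (1) holds globally with $\beta=1$ and $\tau=n$. This is a global form of Robinson's strong regularity [20]. In particular, the residual has no local minimizer other than the solution.

If $F'$ is also Lipschitz with modulus $H$, the damped Newton method started at $0$ halves the residual in $O(1+Hn^2)$ steps. Without such a bound, semismooth Newton methods converge locally [19], but Newton's method can fail for a Lipschitz homeomorphism [15]. These facts concern particular methods. Our results concern all methods in the following model.

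An algorithm queries points one at a time, and may choose each point in any way from the previous answers and its random bits. The answer at $x$ is the germ of $F$ at $x$. Thus it includes the exact value and all classical or generalized derivatives. The output of the algorithm counts as a query. Put

$$X=[-2^K,2^K]^n,\qquad G=X\cap 2^{-K}\mathbb Z^n,\qquad K=\lfloor n^c\rfloor,$$

where $c>0$ is a small absolute constant. We prove the following for large $n$.

* No algorithm that makes at most $2^K$ queries in $G$ can reduce the residual appreciably for all $F\in\mathcal F_n$. Randomization does not help (Theorem 1).
* For deterministic algorithms, the same is true with arbitrary queries in $X$, if $F$ and $F^{-1}$ are only required to be Hölder continuous with exponent $1-1/K$ (Theorem 2). This is the kind of continuity and error bound studied in [21, Theorem 2].
* For the members of $\mathcal F_n$ with constant Jacobian determinant, deterministic algorithms with queries in $G$ need exponentially many queries, but a randomized method needs only polynomially many (Theorems 2 and 3).

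The closest earlier results are the exponential lower bounds for Brouwer fixed points of Hirsch, Papadimitriou and Vavasis [11] and Babichenko [5], which we use as a black box. Their hard equations hide the solution at the end of an exponentially long path, and the maps are far from injective. Under (3) there is no such path, since the preimage of the segment from $F(0)$ to $0$ has length at most $n$. Lower bounds in nonsmooth minimization [12,14] concern scalar functions, and do not have to respect injectivity. On the positive side, recent complexity results for nonmonotone problems assume a Minty-type condition or restrict expansiveness [2,3,9]. We know of no earlier superpolynomial lower bound for the class (3).

Our construction produces a map that appears to flatten the space onto a very thin slab while preserving distances up to polynomial factors. This is topologically impossible, but we arrange that finding a point where it fails is as hard as computing a Brouwer fixed point. We then obtain a true homeomorphism with the same appearance by conjugating with a secret map. The effect of the secret cancels at all points that the algorithm is likely to query.

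Several of the ideas have precedents. The multiscale encoding is Assouad's [4], and the extension by shears is Klee's [13]. Borrowing a memory and returning it unchanged is the idea of catalytic computation [8]. A related hardness result, for weak forms of Sperner's lemma at exponentially fine resolution, is proved in [10].

Section 2 proves the main lower bound. Section 3 treats Hölderian error bounds and exact arithmetic. Section 4 gives consequences for specific classes of algorithms, including the randomized method.

## 2. Lower bound under a Lipschitzian error bound

**Theorem 1.** *There is $c>0$ such that the following holds for all large $n$, with $K=\lfloor n^c\rfloor$. For every deterministic or randomized algorithm that makes at most $2^K$ queries, all in $G$, there is $F\in\mathcal F_n$ such that, with probability at least $1-2^{-K}$, every query point $x$ satisfies*

$$\|F(x)\|\ge(1-2^{-K})\,\|F(0)\|.$$

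We first fix some conventions. The maximum norm is denoted by $|\cdot|$, and $B(v,r)$ is a closed ball in this norm. We regard $K$ as a large parameter. A number is *moderate* if it is at most $K^{O(1)}$, with an absolute implied constant. A map is moderate if it has a moderate Lipschitz constant. All dimensions in the construction are moderate, so the choice of norm does not affect this notion.

A *shear* is a bijection of the form $(x,y)\mapsto(x,y+\varphi(x))$. If $\varphi$ is moderate, so are the shear and its inverse. We also use McShane's theorem [18]: a real function on a subset of $\mathbb R^n$ with a concave modulus of continuity extends to $\mathbb R^n$ with the same modulus. For vector functions we apply it coordinatewise, and truncate the values when needed.

The lower bound that we use is the following. It is stated in [11,5] for the unit cube.

**Proposition 1** ([11] for deterministic algorithms, [5] for randomized ones). *There are absolute constants $L_0\ge1$ and $\varepsilon_0,c_0\in(0,1)$ with the following property for all large $m$. Let $\mathcal B$ be the class of maps of $Q=[-1,1]^m$ into itself that are $L_0$-Lipschitz in the maximum norm. No algorithm that makes at most $2^{c_0m}$ evaluations finds, for every $f\in\mathcal B$ and with probability at least $2/3$, a point $y$ with $|f(y)-y|\le\varepsilon_0$.*

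We call such a point an *approximate fixed point*. From now on, $m=\lceil 3K/c_0\rceil$.

### 2.1. Shifting a point away from a grid

The first lemma uses $f\in\mathcal B$ to select, in a Lipschitz way, a point near which a given measure has little mass. We write $\|\sigma\|_1$ for the total variation of a measure.

**Lemma 1.** *Let $\mu_0\ge1$, $\varepsilon=\varepsilon_0/6$, $T=\lceil\varepsilon^{-1}\ln\mu_0\rceil$ and $\rho=\varepsilon^T$. There is a procedure which, given a finitely supported measure $\sigma\ge0$ on $\mathbb R^m$ of mass at most $\mu_0$, evaluates $f\in\mathcal B$ at most $T$ times. It either finds an approximate fixed point, or returns a vector $v(\sigma)$ with*

$$|v(\sigma)|\le 6/5,\qquad \sigma\big(B(v(\sigma),2\rho)\big)\le1 .$$

*If it returns vectors for both $\sigma$ and $\sigma'$, with the same $f$, then*

$$|v(\sigma)-v(\sigma')|\le(1+4L_0)^T\|\sigma-\sigma'\|_1 .$$

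*Proof.* Let $\zeta(y)=\min\{1,(2-|y|)_+\}\,P_Q[y]$. This map is $2$-Lipschitz, takes values in $Q$, is the identity on $Q$, and vanishes for $|y|\ge2$. Put $\rho_t=\varepsilon^t$, $\mu_t=(1-\varepsilon)^t\mu_0$ and $v_0=0$. For $t=0,\dots,T-1$, compute

$$y_t=\frac1{\mu_t}\int\zeta\Big(\frac{p-v_t}{\rho_t}\Big)\,d\sigma(p),\qquad v_{t+1}=v_t+\rho_tf(y_t).$$

Stop if $y_t$ is an approximate fixed point. If this never happens, return $v_T$.

We show by induction that, as long as the procedure has not stopped,

$$\sigma\big(B(v_t,2\rho_t)\big)\le\mu_t .\tag{4}$$

This is clear for $t=0$. It implies $y_t\in Q$, so the next step is well defined.

Suppose that (4) holds for $t$, but that $B'=B(v_{t+1},2\rho_{t+1})$ has mass $\theta\mu_t$ with $\theta>1-\varepsilon$. Since $B'\subset B(v_t,2\rho_t)$, we have $\theta\le1$, and the rest of the larger ball has mass at most $(1-\theta)\mu_t$. For $p\in B'$, the point $(p-v_t)/\rho_t$ is within $2\varepsilon$ of $f(y_t)\in Q$. Its image under $\zeta$ is therefore within $4\varepsilon$ of $f(y_t)$. Hence

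$$|y_t-f(y_t)|\le4\varepsilon+2(1-\theta)<\varepsilon_0,$$

and the procedure would have stopped. This proves (4). The first two assertions follow from $\mu_T\le1$ and $\sum_t\rho_t\le6/5$.

Now mark the quantities belonging to $\sigma'$ with primes. The two integrands vanish outside $B(v_t,2\rho_t)\cup B(v'_t,2\rho_t)$, and they differ by at most $2|v_t-v_t'|/\rho_t$. By (4), the measure $\min\{\sigma,\sigma'\}$ gives this union mass at most $2\mu_t$. Splitting off that measure, we obtain

$$|y_t-y_t'|\le 4|v_t-v_t'|/\rho_t+\|\sigma-\sigma'\|_1/\mu_t .$$

Since $\rho_t\le\mu_t$, it follows that

$$|v_{t+1}-v'_{t+1}|\le(1+4L_0)|v_t-v_t'|+L_0\|\sigma-\sigma'\|_1 .$$

Iterating this inequality gives the last assertion. ∎

The next lemma is the key step. It shifts a vector so that almost all its coordinates move away from the integers. The shift is described by only $m$ parameters.

**Lemma 2.** *Let $b$ be an integer with $K^{10}\le b\le K^{11}$, and put $s=3mb/K^4$ and $\gamma=1/(4K^8)$. There is a moderate map $\Theta:\mathbb R^m\to[0,1]^b$, and for each $f\in\mathcal B$ a moderate map $v_f:\mathbb R^b\to[-6/5,6/5]^m$, with the following property.*

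*A fixed procedure, given $u\in\mathbb R^b$, evaluates $f$ at $O(\log K)$ points, and either finds an approximate fixed point or returns $v_f(u)$. In the second case, all but at most $s$ coordinates of $u-\Theta(v_f(u))$ are at distance greater than $\gamma$ from $\mathbb Z$.*

The first alternative cannot be removed, because $u=\Theta(v_f(u))$ has a solution by Brouwer's theorem.

*Proof.* Put $q=K^8$. Take $T$ and $\rho$ from Lemma 1 with $\mu_0=2b$. Then $T=O(\log K)$, and $1/\rho$ and $(1+4L_0)^T$ are moderate. The grid $\Gamma=\rho\mathbb Z^m\cap[-3,3]^m$ has $\exp(O(K\log K))$ points.

To each $p\in\Gamma$ assign a word $t^p\in\{0,1/q,\dots,(q-1)/q\}^b$, so that any two words agree in at most $2b/q$ positions. Such an assignment exists: two independent uniform words violate this condition with probability at most $e^{-b/(3q)}\le e^{-K^2/3}$.

For $u\in\mathbb R^b$ define

$$a_p(u)=\sum_{i=1}^b\min\Big\{1,\big(2-\operatorname{dist}(u_i-t^p_i,\mathbb Z)/\gamma\big)_+\Big\},\qquad \sigma_p(u)=\big(a_p(u)-2b/\sqrt q\big)_+ .$$

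Let $\sigma(u)$ be the measure with mass $\sigma_p(u)$ at $p\in\Gamma$.

Let $A_p$ be the set of indices that contribute to $a_p(u)$. Since $2\gamma=1/(2q)$, an index can belong to both $A_p$ and $A_{p'}$ only if $t_i^p=t_i^{p'}$. Thus any $\ell\le\sqrt q$ of these sets have total cardinality at most

$$b+\binom\ell2\frac{2b}q<2b .$$

If $\sigma_p(u)>0$, then $A_p$ has more than $2b/\sqrt q$ elements. Consequently $\sigma(u)$ has fewer than $\sqrt q$ atoms, and its mass is less than $2b$. (This is the usual Johnson bound for codes.) The bound on the number of atoms also gives

$$\|\sigma(u)-\sigma(u')\|_1\le 2\sqrt q\,(b/\gamma)\,|u-u'| .$$

Our procedure applies Lemma 1 to $\sigma(u)$. On the set of those $u$ for which it returns a vector, the map $u\mapsto v(\sigma(u))$ is moderate. Let $v_f$ be a moderate extension of this map.

It remains to define $\Theta$. For $v\in[-2,2]^m$ and $i=1,\dots,b$, let

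$$p_i(v)=\rho\,\big\lfloor v/\rho+(i/b)\mathbf 1\big\rfloor\in\Gamma ,$$

where $\mathbf 1$ is the vector of ones and the floor is taken coordinatewise. Then $|p_i(v)-v|\le\rho$. As $i$ increases, each coordinate of $p_i(v)$ changes at most once, so $p_i(v)$ takes at most $m+1$ values.

Say that $v$ is *clear for $i$* if every coordinate of $v/\rho+(i/b)\mathbf 1$ is at distance at least $1/(2b)$ from $\mathbb Z$. Each $v$ is clear for all but at most $m$ indices. On the set of vectors clear for $i$, the function $v\mapsto t_i^{p_i(v)}$ is $(b/\rho)$-Lipschitz. Let $\Theta_i:\mathbb R^m\to[0,1]$ be a Lipschitz extension of it.

Suppose that the procedure returns $v=v_f(u)$. Each of the at most $m+1$ points $p=p_i(v)$ lies in $B(v,2\rho)$. Hence $\sigma_p(u)\le1$, that is, $a_p(u)\le2b/\sqrt q+1$. The number of indices with $\operatorname{dist}(u_i-\Theta_i(v),\mathbb Z)\le\gamma$ is therefore at most

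$$m+(m+1)(2b/K^4+1)\le s .\qquad ∎$$

### 2.2. Storing a vector in a memory

Put

$$\delta=2^{-K},\qquad \mathcal J=\{-K-5,\dots,K\},\qquad h=m(2K+6),\qquad g=K^8 .$$

We call a vector $a\in\mathbb R^h$ a *register*, and the elements of $\mathcal J$ *levels*. A *memory* is a vector whose coordinates are divided into groups of size $g$. For each $l\in\{1,\dots,h\}$ and $j\in\mathcal J$ there are two groups of level $j$, a cosine group and a sine group.

A memory is *blank* if, in every group, more than half of the coordinates are at distance less than $2^j/100$ from $2^j\mathbb Z$, where $j$ is the level of the group. Blank memories form an open set.

For a register $a$, let $E(a)$ be the memory whose entries equal $2^{j-2}\cos(2^{-j}a_l)$ on the cosine group $(l,j)$, and $2^{j-2}\sin(2^{-j}a_l)$ on the sine group $(l,j)$. The map $E$ is $1/4$-Lipschitz in the maximum norm.

**Lemma 3.** *There is a $32$-Lipschitz map $D$ from memories to registers such that*

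$$|D(z+E(a))-a|\le\delta/32$$

*whenever $z$ is blank and $|a|\le2^{K+1}$.*

*Proof.* Let $(z,a)$ and $(z',a')$ be two such pairs. We claim that, for each $l$,

$$|a_l-a_l'|\le32\,|z+E(a)-z'-E(a')|+\delta/32 .\tag{5}$$

We may assume that $d=|a_l-a_l'|\ge\delta/32$. Choose $j\in\mathcal J$ with $1\le2^{-j}d\le4$. The points of the unit circle with arguments $2^{-j}a_l$ and $2^{-j}a_l'$ are at distance at least $2\sin(1/2)>0.95$. So on one of the two groups $(l,j)$, the entries of $E(a)-E(a')$ have absolute value between $2^j/6$ and $2^j/2$.

This group contains a coordinate at which both $z$ and $z'$ are within $2^j/100$ of $2^j\mathbb Z$. At that coordinate, $z+E(a)$ and $z'+E(a')$ differ by at least

$$2^j(1/6-1/50)>2^j/8\ge d/32 .$$

This proves (5). Now set

$$D_l(y)=\inf\{a_l+32\,|y-z-E(a)|\ :\ z\text{ blank},\ |a|\le2^{K+1}\}.$$

This function is $32$-Lipschitz, and (5) gives $a_l-\delta/32\le D_l(z+E(a))\le a_l$. ∎

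Define

$$W(a,z)=\big(a-D(z+E(a)),\ z+E(a)\big).$$

This is a composition of two moderate shears. If $z$ is blank and $|a|\le2^{K+1}$, then $W$ reduces the register to size at most $\delta/32$.

We also need an exact version of $W$. Let $\chi:\mathbb R\to\mathbb R$ be the $2$-Lipschitz staircase that equals $i\delta$ on $[i\delta-\delta/4,\,i\delta+\delta/4]$ for each integer $i$, and is linear in between. We apply it to vectors coordinatewise. Let $\widehat W$ be defined like $W$, with $E\circ\chi$ in place of $E$ and $\chi\circ D$ in place of $D$. By Lemma 3,

$$\widehat W(\bar a+e,z)=(e,\ z+E(\bar a))\tag{6}$$

whenever $z$ is blank, $\bar a\in\delta\mathbb Z^h$, $|\bar a|\le2^K$ and $|e|\le\delta/4$.

Finally, we need a homeomorphism that produces blank memories. Let $\psi$ be the increasing bijection of $\mathbb R$ with $\psi(y+1)=\psi(y)+1$ that maps $[\gamma,1-\gamma]$ affinely onto $[-0.01,0.01]$, and $[1-\gamma,1+\gamma]$ affinely onto $[0.01,0.99]$. Let $\Psi$ apply $y\mapsto2^j\psi(2^{-j}y)$ to every coordinate of level $j$. Both $\Psi$ and $\Psi^{-1}$ are moderate. A coordinate at distance greater than $2^j\gamma$ from $2^j\mathbb Z$ is mapped to distance less than $2^j/100$ from $2^j\mathbb Z$.

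### 2.3. Proof of Theorem 1

The variable is $x=(a,z,u)$. Here $a$ is a register, $z$ is a memory, and $u=(u',u'')$ is a pair of memories. The total dimension is $O(K^{11})$. A map defined on some of these variables is understood to leave the others unchanged.

Split the register into blocks $a^{(j)}\in\mathbb R^m$, $j\in\mathcal J$. Let $u^{(j)}$ consist of all coordinates of $u$ of level $j$. Their number is $b=4hg$, which lies between $K^{10}$ and $K^{11}$. We use Lemma 2 with this $b$. Since $m=O(K)$ and $h=O(K^2)$,

$$s=12mhg/K^4<g/2 .\tag{16}$$

*The public map.* Given $f\in\mathcal B$, let $P$ act on $(a,u)$ by the following four steps:

1. add $2^jv_f\big(2^{-j}\chi(u^{(j)})\big)$ to $a^{(j)}$, for all $j$;
2. subtract $2^j\Theta(2^{-j}a^{(j)})$ from $u^{(j)}$, for all $j$;
3. replace $u$ by $\Psi(u)$;
4. replace $(a,u')$ by $W(a,u')$.

Let the coordinates of $\bar u$ be multiples of $\delta$. Suppose that the procedure of Lemma 2 returns a vector for each input $2^{-j}\bar u^{(j)}$, and apply $P$ to $(0,\bar u)$. After step 3, both memories are blank, by Lemma 2 and the inequality $s<g/2$. At that moment the register has size less than $2^{K+1}$.

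These two conditions are open. Hence, for all $(e,u)$ sufficiently close to $(0,\bar u)$,

$$P(e,u)=(e',\tilde u),\quad\text{where } |e'|\le\delta/32\text{ and }\tilde u''\text{ is blank}.\tag{7}$$

Moreover, $\chi(u)=\bar u$ for such $u$. So the germ of $P$ at $(0,\bar u)$ depends on $f$ only through the vectors returned by the procedure.

*The secret map.* For a memory $\xi$, put

$$\Sigma(a,z)=\widehat W\big(a,\Psi(z-\xi)\big).$$

Let $W''$ apply $W$ to $(a,u'')$, and let $e_1$ be the first unit vector of the register. Define

$$\Phi=W''\circ\Sigma^{-1}\circ P\circ\Sigma,\qquad F_{f,\xi}(x)=\Phi(x)-\Phi(0)-e_1 .\tag{8}$$

For all $f$ and $\xi$, the map $\Phi$ is a composition of thirteen bijections, each of which is moderate and has a moderate inverse. Extend $F_{f,\xi}$ to $\mathbb R^n$ by the identity on the additional coordinates. If $c$ is small enough, both the dimension of the construction and its Lipschitz constants are at most $n$. Thus $F_{f,\xi}\in\mathcal F_n$. The additional coordinates play no further role.

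*Cancellation of the secret.* Call a grid point $\bar x=(\bar a,\bar z,\bar u)\in G$ *regular* if

(i) the procedure of Lemma 2 returns a vector for each $2^{-j}\bar u^{(j)}$, and

(ii) the memory $\Psi(\bar z-\xi)$ is blank.

Let $\bar x$ be regular, and let $x=(\bar a+e,z,u)$ be sufficiently close to it. Then $z_1=\Psi(z-\xi)$ is blank. By (6) and (7),

$$\Sigma(x)=(e,\ z_1+E(\bar a),\ u),\qquad P(\Sigma(x))=(e',\ z_1+E(\bar a),\ \tilde u).$$

Since $|e'|\le\delta/4$, we may use (6) again, with $e'$ in place of $e$. It shows that $\Sigma^{-1}$ maps the last point to $(\bar a+e',z,\tilde u)$. Therefore

$$\Phi(x)=W''(\bar a+e',\ z,\ \tilde u),\qquad\text{where }(e',\tilde u)=P(e,u).\tag{9}$$

The right-hand side does not involve $\xi$. Since $\tilde u''$ is blank and $|\bar a+e'|\le2^{K+1}$, its register has size at most $\delta/32$. In particular, if both $0$ and $\bar x$ are regular, then

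$$\|F_{f,\xi}(\bar x)\|\ge1-\delta/16 .\tag{10}$$

*The reduction.* Suppose that the theorem fails for some algorithm. Repeat that algorithm independently $2^{K+1}$ times. This gives an algorithm $\mathcal A$ that makes at most $2^{2K+1}$ queries and, for every $F\in\mathcal F_n$, queries a point with $\|F(x)\|<1-\delta$ with probability at least $3/4$. We let $\mathcal A$ make one additional query at $0$ before all the others.

Given access to $f\in\mathcal B$, simulate $\mathcal A$ as follows. At each query, run the procedure of Lemma 2 for all levels. Stop if it finds an approximate fixed point. Otherwise, answer with the germ prescribed by (8) and (9). The simulation evaluates $f$ at most $2^{3K}\le2^{c_0m}$ times, and it does not use $\xi$.

Fix $f$. Draw the coordinates of $\xi$ independently of each other and of the simulation, those of level $j$ being uniform on $[0,2^j)$. For a fixed $\bar z$, a coordinate of $\bar z-\xi$ of level $j$ is within $2^j\gamma$ of $2^j\mathbb Z$ with probability $2\gamma\le1/4$. By Hoeffding's inequality, (ii) fails with probability at most $2h(2K+6)e^{-g/8}$. Since $g=K^8$, condition (ii) holds at all simulated queries with probability at least $11/12$.

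Suppose that this event occurs and that the simulation does not stop early. Then all its query points are regular. The simulated run therefore coincides with the true run of $\mathcal A$ on $F_{f,\xi}$, and by (10) that run fails. A true run fails with probability at most $1/4$, whatever $\xi$ is.

Consequently, the simulation finds an approximate fixed point with probability at least $1-1/4-1/12=2/3$. This holds for every $f\in\mathcal B$, contrary to Proposition 1. ∎

## 3. Hölderian error bounds and exact arithmetic

We now allow the algorithm to query arbitrary real points of $X$. Put

$$\nu=1-1/K,\qquad \omega(t)=t+t^\nu .$$

**Theorem 2.** *There is $c>0$ such that the following holds for all large $n$, with $K=\lfloor n^c\rfloor$. For every deterministic algorithm that makes at most $2^K$ queries in $X$, there is a $C^\infty$ diffeomorphism $F$ of $\mathbb R^n$ with $\det F'\equiv1$ such that*

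$$\|F(x)-F(y)\|\le n\,\omega(\|x-y\|),\qquad \|x-y\|\le n\,\omega(\|F(x)-F(y)\|)\qquad\forall\,x,y .\tag{11}$$

*Its zero $x^*$ satisfies $\|x^*\|=\|F(0)\|=1$, and every query point $x$ satisfies*

$$\|F(x)\|\ge1,\qquad\|x-x^*\|\ge1/2 .$$

*If the algorithm queries only points of $G$, then (11) holds with $\omega(t)=t$, so that $F\in\mathcal F_n$.*

Note that (11) gives the error bound (1) on $\{x: R(x)\le1\}$, with $\tau=2n$ and $\beta=1+1/(K-1)$.

*Proof.* We work in dimension $d=2K^{10}$, and extend by the identity at the end. We add $0$ as the first query. The answers are constructed as the queries arrive, and $F$ is chosen afterwards.

Proposition 1 provides a rule for answering up to $2^{c_0m}$ evaluation requests so that the answers agree with some $f\in\mathcal B$ and no requested point is an approximate fixed point. Indeed, the corresponding game has finite length, so one of the two players has a winning strategy. A winning strategy for the requesting player would be an algorithm excluded by the proposition.

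We keep a separate copy of this rule for every $j\in\mathbb Z$. Each copy will receive at most $(2^K+1)\,O(\log K)$ requests.

*Step 1: one scale.* Use Lemma 2 with $b=d$, so that $s=O(K^7)$. Let $\phi$ be the moderate staircase that equals $\lfloor y\rfloor$ when $\operatorname{dist}(y,\mathbb Z)\ge\gamma$, and is linear in between. For a query $x$ and $j\in\mathbb Z$, put $u=2^{-j}x$. Compute $v=v_f(u)$ using the $j$th copy of the rule, and set

$$y=\phi\big(u-\Theta(v)\big).$$

The vector $y$ has at most $s$ noninteger coordinates, and $|y-u|\le2$.

Let $w_j(x)$ be the distribution of $\lfloor y+\theta\mathbf 1\rfloor$ for $\theta$ uniform on $[0,1)$. It is supported on at most $s+1$ lattice points, all within distance $3$ of $u$ in the maximum norm. Using the same $\theta$ for two queries gives

$$\|w_j(x)-w_j(x')\|_1\le2\|y-y'\|_1 .$$

For each $j$, number the lattice points in the order in which they appear. Then $w_j(x)$ becomes a vector in $\mathbb R^N$, where $N=(2^K+1)(s+1)$. By the standard restricted isometry theorem [6], there is a matrix $A$ with $N$ columns and $O(s\log N)=O(K^8)$ rows such that

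$$\|w\|/2\le\|Aw\|\le2\|w\|$$

for every $w$ with at most $2(s+1)$ nonzero entries. Put $H_j(x)=Aw_j(x)$.

There is a moderate $\Lambda\ge1$ such that, for any two queries at distance $t=\|x-x'\|$,

$$\|H_j(x)-H_j(x')\|\le\Lambda\min\{2^{-j}t,1\},\qquad \|H_j(x)-H_j(x')\|\ge\Lambda^{-1}\ \text{ if }t\ge\Lambda2^j .\tag{12}$$

The second inequality holds because the two distributions then have disjoint supports, so that $\|w_j(x)-w_j(x')\|\ge\sqrt{2/(s+1)}$.

*Step 2: all scales.* Following [4], let $J=K\lceil\log_2(7\Lambda^3)\rceil$. Define a vector $H(x)$ with $J$ blocks, the $i$th block being

$$\sum_{j\equiv i\ (\mathrm{mod}\ J)}2^{j\nu}\big(H_j(x)-H_j(0)\big).$$

The series converge by (12). The dimension of $H(x)$ is $O(K^9\log K)<d/2$. Summing the first inequality in (12), we obtain

$$\|H(x)-H(x')\|\le(4+2K)\Lambda t^\nu .$$

For a lower bound, choose $j$ with $\Lambda2^j\le t<\Lambda2^{j+1}$. The term with index $j$ contributes a vector of norm at least $2^{j\nu}/\Lambda$ to $H(x)-H(x')$. The other terms in the same block contribute at most

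$$\Lambda2^{j\nu}\sum_{l\ge1}2^{-lJ\nu}+2\Lambda^22^{j\nu}\sum_{l\ge1}2^{-lJ/K}\le\frac{2^{j\nu}}{2\Lambda}.$$

Hence

$$t^\nu/(4\Lambda^2)\le\|H(x)-H(x')\|\le(4+2K)\Lambda t^\nu .\tag{13}$$

Write $\mathbb R^d=\mathbb R^{d/2}\times\mathbb R^{d/2}$. We answer the query $x$ with the value $(0,\eta(x))$, where $\eta(x)=(1,H(x))$ is padded with zeros. As the germ, we report the translation with this value. Every reported residual is at least $1$, and the residual at $0$ equals $1$.

*Step 3: choosing the solution.* The unit sphere of $\mathbb R^d$ contains at least $e^{d/8}$ points at mutual distances at least $1$. For example, one can take normalized sign vectors at Hamming distances at least $d/4$. After the algorithm terminates, choose one of these points, $x^*$, at distance at least $1/2$ from all queries. Put $\eta(x^*)=0$.

Let $Z$ consist of $x^*$ and the query points. There is a moderate $M$ such that

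$$\|x-x'\|/M\le\|\eta(x)-\eta(x')\|\le M\,\omega(\|x-x'\|)\qquad\forall\,x,x'\in Z .\tag{14}$$

For two queries, this follows from (13), because $t\le2^{2K}$ implies $t^\nu\ge t/4$. For a query $x$ and $x^*$, both $\|\eta(x)\|$ and $\|x-x^*\|$ are within a moderate factor of $1+\|x\|$. If all queries are in $G$, then distinct queries satisfy $t\ge2^{-K}$, and so $t^\nu\le2t$. In that case (14) holds with $\omega(t)=t$.

*Step 4: extension.* Write $x=(x_1,x_2)$. There is a square matrix $U$ with $\|U\|\le3$ such that $\pi(x)=x_1+Ux_2$ satisfies

$$\|\pi(x)-\pi(x')\|\ge\|x-x'\|/14\qquad\forall\,x,x'\in Z .\tag{15}$$

To see this, take independent Gaussian entries of variance $2/d$. Then $\|U\|\le3$ with probability at least $1-e^{-d/4}$. For a fixed difference $(y_1,y_2)$ with $y_2\ne0$, bounding the Gaussian density by its maximum shows that

$$\Pr\big\{\|y_1+Uy_2\|\le\|y_2\|/4\big\}\le(\sqrt e/4)^{d/2}.$$

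Outside these events, $\|y_2\|\le4\|y_1+Uy_2\|$ and $\|y_1\|\le13\|y_1+Uy_2\|$. A union bound over the pairs in $Z$ proves the claim.

Define three maps on finite sets by

$$\varphi_1(x_2)=Ux_2,\qquad \varphi_2(\pi(x))=\eta(x)-x_2,\qquad \varphi_3(\eta(x))=-\pi(x),\qquad x\in Z .$$

By (14) and (15), they are well defined. The maps $\varphi_1$ and $\varphi_3$ are moderate, and $\varphi_2$ has a moderate multiple of $\omega$ as a modulus of continuity.

Extend each map by constants to small disjoint balls around its data points. This at most doubles its modulus. Then extend it to $\mathbb R^{d/2}$ by McShane's theorem, and mollify with a kernel of smaller radius. The resulting maps are smooth, are constant near the data points, and have the same moduli up to moderate factors.

Let $F$ be the composition of the following three shears, in this order: add $\varphi_1$ of the second block to the first, add $\varphi_2$ of the first block to the second, and add $\varphi_3$ of the second block to the first. On $Z$ they act as

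$$(x_1,x_2)\mapsto(\pi(x),x_2)\mapsto(\pi(x),\eta(x))\mapsto(0,\eta(x)).$$

Thus $F(x^*)=0$. Near each query, $F$ is the translation that was reported, so the algorithm makes the same queries on $F$. Clearly $\det F'\equiv1$. Only the middle shear involves the modulus $\omega$, so both $F$ and $F^{-1}$ have a moderate multiple of $\omega$ as a modulus. Extending by the identity and taking $c$ small gives (11). ∎

## 4. Applications to specific algorithms

In this section, $c$ is small enough for both Theorems 1 and 2.

### 4.1. Methods with a descent property

Theorem 1 does not restrict how the next point is computed. It therefore covers projection, extragradient, inexact proximal, merit function, continuation and Newton-type methods, with any line search, whenever they evaluate $F$ on $G$.

In particular, it bounds the constants that can appear in the framework of [21]. Consider a deterministic method that starts at $x^0=0$ and makes at most $p\le2^K$ queries in $G$ per iteration, including the new iterate. Suppose that it satisfies (2) for every $F\in\mathcal F_n$, as long as the residuals are at least $1/2$. Apply it to the map given by Theorem 1, and sum (2) over $\lfloor2^K/p\rfloor$ iterations. Since $\operatorname{dist}(0,S)\le n$, we obtain

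$$c_1\le\frac{2^\alpha n^2}{\lfloor2^K/p\rfloor}.$$

Thus, for fixed $\alpha$, either the descent constant is exponentially small or an iteration is exponentially expensive.

### 4.2. Methods with inexact evaluations

Suppose that a method may query any point of $X$, but receives only a value of $F$, with an absolute error of up to $n^{3/2}2^{-K}$. For $F\in\mathcal F_n$, the value at a nearest point of $G$ is an admissible answer. The method is then simulated by one that queries $G$. By Theorem 1, for some $F\in\mathcal F_n$ the residual stays above $1/2$ during its first $2^K$ queries, with probability at least $1-2^{-K}$. So the lower bound also applies to every method that tolerates exponentially small errors in function values.

### 4.3. A randomized method for constant Jacobian determinant

The maps in Theorem 2 preserve volume, while those in Theorem 1 do not. This difference is essential, as the next result shows. It rests on the fact that bi-Lipschitz measure-preserving maps transfer isoperimetric inequalities, which was used for sampling in [1].

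**Theorem 3.** *Let $F$ be a homeomorphism of $\mathbb R^n$ such that $F$ and $F^{-1}$ are $L$-Lipschitz and $|\det F'|$ is constant almost everywhere. Put $V(x)=\|F(x)\|_1$, and let $\epsilon>0$. Suppose that we can evaluate a measurable function $\widetilde V$ with $|\widetilde V-V|\le\epsilon/(24n)$. There is a randomized algorithm which, given $L$, $\epsilon$ and $x^0$, finds a point with $V(x)\le\epsilon$ using an expected number*

$$O\Big(n^4L^4\log(2nL)\,\log\big(2+V(x^0)/\epsilon\big)\Big)$$

*of evaluations.*

*Proof.* Suppose that we have a point $\bar x$ and a bound $\bar V\ge V(\bar x)$ with $\bar V>\epsilon$. Initially, take $\bar x=x^0$ and $\bar V=\widetilde V(x^0)+\epsilon$. We show how to halve $\bar V$. Put

$$\sigma=\bar V/(24n),\qquad r=\sigma/(n^{3/2}L),\qquad \lambda_r(z)=(2r)^{-n}e^{-\|z\|_1/r}.$$

Note that $|\widetilde V-V|\le\sigma$.

Start from a uniform point of $\bar x+[-r,r]^n$, and run the following lazy Metropolis chain. From $x$, propose $x+z$ with $z$ drawn from $\lambda_r$, and accept with probability

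$$a(x,z)=\tfrac12\min\big\{1,\ e^{(\widetilde V(x)-\widetilde V(x+z))/\sigma}\big\}.$$

The chain is reversible with respect to the probability measure $\pi\propto e^{-\widetilde V/\sigma}$. The density of $\pi$ is within a factor $e^2$ of that of $\pi_0\propto e^{-V/\sigma}$.

Since the determinant is constant, $F$ carries $\pi_0$ to the product measure $\lambda_\sigma$. That measure satisfies the Poincaré inequality with constant $4\sigma^2$ [7]. Hence, for bounded Lipschitz $\varphi$,

$$\operatorname{Var}_\pi\varphi\le O(\sigma^2L^2)\int\|\nabla\varphi\|^2\,d\pi .\tag{17}$$

Put $r'=r/(1+1/n)$. We have $\widetilde V(x+z)-\widetilde V(x)\le2\sigma+\sigma\|z\|_1/(nr)$, and therefore

$$\lambda_r(z)\,a(x,z)\ge\tfrac12e^{-3}\lambda_{r'}(z).$$

For bounded measurable $\varphi$, let

$$\Delta(x)=\int\big(\varphi(x+z)-\varphi(x)\big)^2\lambda_{r'}(z)\,dz .$$

The preceding inequality gives $\int\Delta\,d\pi\le4e^3\mathcal E(\varphi)$, where $\mathcal E$ is the Dirichlet form of the chain. The convolution $\bar\varphi=\varphi*\lambda_{r'}$ satisfies $(\varphi-\bar\varphi)^2\le\Delta$, and

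$$\partial_i\bar\varphi(x)=\frac1{r'}\int\big(\varphi(x+z)-\varphi(x)\big)\operatorname{sign}(z_i)\,\lambda_{r'}(z)\,dz .$$

The functions $\operatorname{sign}(z_i)$ are orthonormal, so Bessel's inequality gives $\|\nabla\bar\varphi\|^2\le\Delta/r'^2$. Applying (17) to $\bar\varphi$, we conclude that

$$\operatorname{Var}_\pi\varphi\le O(n^3L^4)\,\mathcal E(\varphi).$$

Thus the inverse spectral gap of the chain is $O(n^3L^4)$.

On the initial cube, $V\le(24n+1)\sigma$. Also, $\int e^{-V/\sigma}dx\le(2\sigma L)^n$. So the initial distribution has density at most $\exp(O(n\log(2nL)))$ with respect to $\pi$. After $O(n^4L^4\log(2nL))$ steps, the distribution of the chain is within $1/8$ of $\pi$ in total variation.

Under $\pi_0$, the variable $V/\sigma$ is a sum of $n$ independent standard exponential variables. Hence

$$\pi\{V>10n\sigma\}\le e^2\,2^ne^{-5n}<1/8 .$$

With probability at least $3/4$, the final point therefore satisfies $\widetilde V\le11n\sigma$. Repeat the run until this happens. The resulting point has $V\le12n\sigma=\bar V/2$. Halving $\bar V$ in this way until it is at most $\epsilon$ proves the theorem. ∎

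Apply Theorem 3 to $F\in\mathcal F_n$ with constant determinant, taking $x^0=0$ and $\epsilon=1/2$. Rounding to $2^{-K}\mathbb Z^n$ gives an admissible $\widetilde V$. The expected total length of all proposals is polynomial in $n$, so with high probability all queries lie in $G$. On this class, polynomially many randomized queries therefore suffice to halve the residual. By Theorem 2, a deterministic algorithm with queries in $G$ needs more than $2^K$.

## 5. Concluding remarks

We have shown that a global Lipschitzian error bound, valid for every right-hand side and with polynomial constants, does not lead to a polynomial complexity bound for any finite-precision method. Some further structure is needed to obtain descent properties like (2). A constant Jacobian determinant is one such structure, but only for randomized methods. The constant $c$ is small, and we have not tried to optimize it.

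Two cases remain open. The first is the Lipschitz class (3) with unlimited precision: Theorem 1 restricts the number of digits, and Theorem 2 removes that restriction only for deterministic methods and by passing to Hölder continuity. The second is the class of uniform P-functions, for which the error bound of [21, Theorem 2] holds. Each of the thirteen factors of $\Phi$ in (8) is a Lipschitz shear or a coordinatewise increasing bi-Lipschitz map, and hence a uniform P-function. However, our argument does not show that their composition is one.
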